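# Asynchronous iterations with flexible communication: the limits of partial updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

With flexible communication, a block of the iterate may be read while it is being overwritten. The convergence theorem of El Baz, Frommer and Spiteri admits any block norm and any contraction constant $\alpha<1$, but it assumes a norm constraint on the values read. We determine how far a suitable representation of the blocks can replace this assumption. Blocks in the unit ball of a normed space $\mathbb R^d$ are stored to precision $\varepsilon$ in words with $Q$ values. Each word is read with its own delay, and the reader decodes by a fixed rule. Convergence to within $\varepsilon$ is required for all $\alpha$-contracting operators, which may vary from step to step.

If the stored string depends only on the current value, then the critical $\alpha$ for small $\varepsilon$ is the reciprocal of an expansion constant of the norm, however many words are used. With one-bit words, only the maximum norm, up to isometry, tolerates every $\alpha<1$. For the Euclidean norm and one-bit words the critical value is $\sqrt{(d+1)/(2d)}$. For fixed $\alpha<1/\sqrt2$ and small $\varepsilon$, the optimal number of bits is then $(1-2\alpha^2)^{-d/2}\log(1/\varepsilon)$, up to factors polynomial in $d$. If the writer may also use its history, the cost for Euclidean blocks and fixed $Q$ is nearly linear in $d$ when $\alpha<1/\sqrt2$ and exponential in $d$ when $\alpha>1/\sqrt2$.

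*MSC:* 65Y05; 68Q10; 52A35

*Keywords:* Asynchronous iterations; Flexible communication; Partial updates; Expansion constant; Lower bounds

## 1. Introduction

A parallel computer transfers only a small amount of data in one indivisible operation. A block of an iterate usually occupies many such units, so that a processor which reads it during an update may obtain pieces of several versions. Locks and handshakes prevent this, but they bring back some of the coordination that asynchronous methods are meant to remove. It is therefore natural to ask when an iteration can simply work with the mixed data.

For the classical theory of asynchronous iterations we refer to [8]. Flexible communication was analysed for monotone operators in [12], and for contracting operators by El Baz, Frommer and Spiteri [7]. Reading a partly updated block is one of the two situations which motivate [7]. Theorem 2 of that paper gives convergence for arbitrary block norms and every contraction constant $\alpha<1$. Its hypothesis is that the values read are no farther from the solution than a delayed iterate. This norm constraint is verified in [7] for inner iterations on M-matrices, where the block norms are themselves weighted maximum norms. It remains a hypothesis in the more recent account [6].

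Without the constraint, the standard theory gives much less. If the coordinates of a Euclidean block in $\mathbb R^d$ are read separately, comparison with the maximum norm yields convergence for $\alpha<1/\sqrt d$. Probabilistic analyses of inconsistent reads, such as [1], rely on random updates and bounded delays. However, a block need not be stored as the list of its coordinates. One might hope that a sufficiently redundant representation restores the whole range $\alpha<1$.

Two lines of earlier work bear on this hope. The first builds large shared registers from small ones. This is inexpensive if readers may signal to the writer [15]. If they may not, a regular register with $N$ values needs at least $(N-1)/(Q-1)$ words with $Q$ values, as shown by Wei [16], and the tree of Chaudhuri and Welch [4] attains this order. For a block stored to precision $\varepsilon$ this means about $\varepsilon^{-d}$ words. The second line is the work of Bund, Lenzen and Medina [3] on binary codes for integers in which every mixture of the codewords of a short interval decodes into that interval. Our problem differs from both. A contraction can absorb an error proportional to the current distance from the solution, so the geometry of the norm enters at every scale.

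In this paper we find the limits of what a representation can achieve when words are read with independent delays and decoded by a fixed rule. We distinguish *formats*, where the stored string is a function of the current value, from general *protocols*, where it may depend on the writer's history. For formats, the critical contraction constant is the reciprocal of a $Q$-wise version of Grünbaum's expansion constant [9,10]. For Euclidean blocks and one-bit words we also obtain the following storage costs, where $\alpha$ is fixed, $d$ is large and $\varepsilon\le d^{-2}$.

| | $\alpha<1/\sqrt2$ | $\alpha>1/\sqrt2$ |
|---|---|---|
| formats | $d^{\pm O(1)}(1-2\alpha^2)^{-d/2}\log(1/\varepsilon)$ | impossible |
| protocols | $O(d\log^2(1/\varepsilon))$ | $e^{\Theta(d)}\log(1/\varepsilon)$ |

These are worst-case results over all delays and over the step-dependent operators admitted in [7]. The lower bounds need only two processors and affine operators.

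Section 2 introduces the models. Section 3 treats arbitrary norms, and Section 4 is devoted to Euclidean blocks.

## 2. Computational and mathematical models

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space. We write $B(c,r)$ for the closed ball with centre $c$ and radius $r>0$, and we call $B(c,Kr)$ its *$K$-dilation*. The iterate has $b$ components in $X$, and $\|x\|_\infty=\max_i\|x_i\|$. Weights as in [7] can be removed by scaling. The operators $G^k:X^b\to X^b$ satisfy the contraction hypothesis of [7],

$$\|G^k(x)-x^*\|_\infty\le\alpha\|x-x^*\|_\infty\qquad\text{for all }x\in X^b,\ k=0,1,\dots \tag{1}$$

Throughout, $0<\alpha<1$ and $0<\varepsilon\le1/4$. The representable range is $\Omega=B(0,1)$. We exclude overflow by considering only iterations for which $x^*$ and all iterates lie in $\Omega^b$.

A *word* is an element of $\Sigma=\{0,\dots,Q-1\}$, where $Q\ge2$. Words are read and written indivisibly. Each component is stored as a string of $m$ words.

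**Definition 1.** A *protocol* consists of a map $W$ from nonempty finite sequences in $\Omega$ to $\Sigma^m$ and a map $D:\Sigma^m\to X$. It is a *format* if $W(y^0,\dots,y^k)=E(y^k)$ for some map $E:\Omega\to\Sigma^m$.

No regularity is required of these maps. The computational model is the following.

**Algorithm 1.** (Partial updates, pseudocode for processor $P_i$)

```
repeat until convergence
  for l = 1, ..., b
    fetch the m words of component l, without waiting
    apply D to the fetched string, giving x̃_l
  compute x_i ← G_i(x̃_1, ..., x̃_b)
  overwrite the m words of component i with W(history of x_i)
```

In the mathematical model we put $w_i^k=W(x_i^0,\dots,x_i^k)$ and

$$x_i^{k+1}=\begin{cases}G_i^k(\tilde x^k)&\text{if }i\in J_k,\\ x_i^k&\text{otherwise,}\end{cases}\qquad \tilde x_i^k=D\big(w_{i,1}^{s_{i,1}(k)},\dots,w_{i,m}^{s_{i,m}(k)}\big). \tag{2}$$

The usual conditions are imposed word by word. For all $i$ and $j$,

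$$0\le s_{i,j}(k)\le k,\qquad \lim_{k\to\infty}s_{i,j}(k)=\infty,\qquad \{k\mid i\in J_k\}\text{ is infinite}. \tag{3}$$

**Definition 2.** A protocol is an *$(\alpha,\varepsilon)$-protocol* if

$$\|D(W(y^0,\dots,y^k))-y^k\|\le\varepsilon\qquad\text{for all }y^0,\dots,y^k\in\Omega, \tag{4}$$

and if $\limsup_k\|x^k-x^*\|_\infty\le\varepsilon$ for every $b$ and every iteration satisfying (1)–(3). An *$(\alpha,\varepsilon)$-format* is a format with these properties.

**Remark 1.** Iteration (2) is iteration (9) of [7]. The norm constraint (10) of that paper has been replaced by a description of how $\tilde x^k$ is obtained. Readers neither signal to the writer nor remember earlier strings, and no order among the words is guaranteed. The protocols constructed below leave the string unchanged when a value is repeated, so they need no access to the counter $k$.

## 3. Convergence results

We first express convergence as a property of the decoder. A string $w$ is a *recurrent mixture* of a sequence $(y^k)$ in $\Omega$ if, for each $j$, we have $W_j(y^0,\dots,y^k)=w_j$ for infinitely many $k$. Let $\Omega_0=B(0,\alpha/4)$.

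**Lemma 1.**

(i) *Suppose that a protocol satisfies* (4) *and that, for some $K<1/\alpha$, we have $\|D(w)-c\|\le Kr$ whenever $c\in\Omega$, $r\ge\varepsilon$, and $w$ is a recurrent mixture of a sequence with $\limsup_k\|y^k-c\|\le r$. Then it is an $(\alpha,\varepsilon)$-protocol.*

(ii) *Consider an $(\alpha,\varepsilon)$-protocol. Let $\|y^0\|=1$, let $c,y^1,y^2,\dots\in\Omega_0$, and suppose that $r=\limsup_k\|y^k-c\|>\varepsilon$. Then every recurrent mixture $w$ of $(y^k)$ satisfies $\|D(w)-c\|\le r/\alpha$.*

**Proof.** (i) Suppose that $r=\limsup_k\|x^k-x^*\|_\infty>\varepsilon$. Since $\Sigma$ is finite, (3) implies that, for large $k$, every string read from component $i$ is a recurrent mixture of $(x_i^k)$. Thus $\|\tilde x^k-x^*\|_\infty\le Kr$ for large $k$. Every component is updated infinitely often, so (1) gives $r\le\alpha Kr<r$, a contradiction.

(ii) Suppose that $\|D(w)-c\|>r/\alpha$. Choose $k_0$ such that each word $j$ has taken the value $w_j$ by time $k_0$, and such that $\|y^{k+1}-c\|\le\alpha\|D(w)-c\|$ for $k\ge k_0$.

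For $k<k_0$ put $s_j(k)=0$ and $z^k=D(W(y^0))$. For these $k$ we have $\|z^k-c\|\ge1-\varepsilon-\alpha/4\ge1/2$ and $\|y^{k+1}-c\|\le\alpha/2$. For $k\ge k_0$ let $s_j(k)$ be the last time not exceeding $k$ at which word $j$ equals $w_j$, and put $z^k=D(w)$. In both cases

$$\|y^{k+1}-c\|\le\alpha\|z^k-c\|.$$

Take a linear functional $\varphi^k$ of norm $1/\|z^k-c\|$ with $\varphi^k(z^k-c)=1$, and set

$$g^k(x)=c+\varphi^k(x-c)\,(y^{k+1}-c),\qquad G^k(x_1,x_2)=(g^k(x_2),g^k(x_1)).$$

These affine operators satisfy (1) with $x^*=(c,c)$. Start from $x^0=(y^0,y^0)$, with $J_k=\{1,2\}$ and $s_{i,j}=s_j$. By induction, $\tilde x^k=(z^k,z^k)$ and $x^k=(y^k,y^k)$ for all $k$. The upper limit of the error is $r>\varepsilon$, contrary to Definition 2. □

For formats the criterion can be stated in terms of balls. We call $w$ a *mixture of* a ball $B$ if $w_j\in E_j(B\cap\Omega)$ for every $j$. A ball is *admissible* if its centre lies in $\Omega$ and its radius lies in $[\alpha\varepsilon,2]$.

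**Definition 3.** The *expansion constant* $e_Q(X)$ is the least $K\ge1$ with the following property: if any $Q$ members, not necessarily distinct, of a family of balls have a common point, then the $K$-dilations of all members have a common point.

By compactness it suffices to consider finite families, and the least value is attained. The centre of a smallest ball shows that $e_Q(X)\le2$. For $Q=2$ this is the constant of Grünbaum [9,10].

**Lemma 2.**

(i) *For an $(\alpha,\varepsilon)$-format, every mixture $w$ of a ball $B(c,r)\subset\Omega_0$ with $r>\varepsilon$ satisfies $\|D(w)-c\|\le r/\alpha$.*

(ii) *Let $E:\Omega\to\Sigma^m$ and $\alpha\kappa\, e_Q(X)<1$. Suppose that whenever $Q$ admissible balls have a common mixture, their $\kappa$-dilations have a common point. Then there is a map $D$ such that $(E,D)$ is an $(\alpha,\varepsilon)$-format.*

**Proof.** (i) For $j=1,\dots,m$ choose $y^j\in B(c,r)$ with $E_j(y^j)=w_j$, and choose $y^{m+1}$ on the boundary of the ball. Repeat these $m+1$ points periodically after a unit vector $y^0$, and apply Lemma 1(ii).

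(ii) Put $K=\kappa\,e_Q(X)$. By Definition 3, the $K$-dilations of all admissible balls of which $w$ is a mixture have a common point. Let $D(w)$ be such a point, or $0$ if there are no such balls. Since $E(y)$ is a mixture of $B(y,\alpha\varepsilon)$, we obtain (4). In the situation of Lemma 1(i), $w$ is a mixture of the admissible ball $B(c,\min\{r',2\})$ for every $r'>r$. Hence $\|D(w)-c\|\le Kr$. □

For the constructions we need an auxiliary result on colourings.

**Lemma 3.** *Let $0<\eta\le1/2$, $\Lambda=8\eta^{-2}+6$ and $L=\lceil\log_2(1/(\eta\alpha\varepsilon))\rceil$. There are a set $\Gamma$ of at most $(2\Lambda+1)^d$ colours and maps $\chi_0,\dots,\chi_L:\Omega\to\Gamma$ with the following property. Suppose that finitely many admissible balls are given and that, for each $l$, some colour is attained by $\chi_l$ on all of them. Then their $(1+4\eta)$-dilations have a common point.*

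**Proof.** Let $h_l=2^{-l}$, and let $N_l$ be a maximal subset of $\Omega$ with mutual distances at least $h_l$. Let $\pi_l(y)$ be a point of $N_l$ nearest to $y$, so that $\|y-\pi_l(y)\|\le h_l$. By comparison of volumes, a ball of radius $\Lambda h_l$ contains at most $(2\Lambda+1)^d$ points of $N_l$. We can therefore colour $N_l$ greedily so that distinct points at distance at most $\Lambda h_l$ have different colours. Let $\chi_l(y)$ be the colour of $\pi_l(y)$.

Let $Y,Y'\subset\Omega$ have diameters at most $\delta$ and share a colour at every level. We claim that, if $2\delta+6h_l\le\Lambda h_l$, then

$$y\in Y,\quad y'\in Y',\quad \chi_l(y)=\chi_l(y')\quad\Longrightarrow\quad \|y-y'\|\le2h_l. \tag{5}$$

This is clear for $l=0$. For $l>0$, induction gives points of $Y$ and $Y'$ at distance at most $4h_l$. Hence $\|\pi_l(y)-\pi_l(y')\|\le2\delta+6h_l\le\Lambda h_l$. Equal colours then force $\pi_l(y)=\pi_l(y')$, which proves (5).

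Now let $B_i=B(c_i,r_i)$ be the given balls, with $r_1$ the smallest radius. Choose $l(i)$ such that $\eta r_i/2<h_{l(i)}\le\eta r_i$. Let $y\in B_1\cap\Omega$ have the common colour of level $l(1)$. We apply (5) to $B_1\cap\Omega$ and $B_i\cap\Omega$, with $\delta=2r_i$.

If $r_i\le r_1/\eta$, we may use level $l(1)$, and we get $\operatorname{dist}(y,B_i)\le2\eta r_1\le2\eta r_i$. Otherwise we use level $l(i)$, and we get $\operatorname{dist}(y,B_i)\le2r_1+2\eta r_i\le4\eta r_i$. Thus $y$ lies in all the dilations. □

We can now determine the critical contraction constant for every norm and every word size.

**Theorem 1.** *Let $X$, $Q$ and $\alpha$ be fixed.*

(i) *If $\alpha\,e_Q(X)<1$, then $(\alpha,\varepsilon)$-formats with $O(\log(1/\varepsilon))$ words exist.*

(ii) *If $\alpha\,e_Q(X)>1$, then for all sufficiently small $\varepsilon$ there is no $(\alpha,\varepsilon)$-format, whatever the number of words.*

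**Proof.** (i) Choose $\eta\in(0,1/2]$ with $\alpha(1+4\eta)e_Q(X)<1$. For every level $l$ of Lemma 3 and every map $f:\Gamma\to\Sigma$, store the word $f(\chi_l(y))$. This requires $(L+1)Q^{|\Gamma|}$ words.

Let $B_0,\dots,B_{Q-1}$ be admissible balls with a common mixture. Suppose that they have no common colour at some level $l$. For each colour $\gamma$, let $f(\gamma)$ be the index of a ball on which $\chi_l$ omits $\gamma$. Then, for each $\sigma\in\Sigma$, the word $f\circ\chi_l$ omits the value $\sigma$ on $B_\sigma$. This excludes a common mixture. Hence the balls share a colour at every level, and Lemmas 3 and 2(ii) apply.

(ii) There is a finite family of balls, any $Q$ of which meet, whose $(1/\alpha)$-dilations have no common point. After scaling, all the balls lie in $\Omega_0$. Let $\varepsilon$ be smaller than their radii, and suppose that $(E,D)$ is an $(\alpha,\varepsilon)$-format.

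For each $j$, some value $w_j$ is attained by $E_j$ on every ball of the family. Otherwise we could choose, for each $\sigma\in\Sigma$, a ball on which $E_j$ omits $\sigma$. These $Q$ balls have a common point, at which $E_j$ could take no value.

Thus $w=(w_1,\dots,w_m)$ is a mixture of every ball of the family. By Lemma 2(i), $D(w)$ lies in all the $(1/\alpha)$-dilations, a contradiction. □

**Corollary 1.** *For $Q=2$, formats exist for every $\alpha<1$ and every $\varepsilon$ if and only if $X$ is linearly isometric to $\mathbb R^d$ with the maximum norm. For $Q\ge d+1$ they exist for every norm, every $\alpha<1$ and every $\varepsilon$.*

**Proof.** By Theorem 1, the property in question is equivalent to $e_Q(X)=1$. Nachbin's theorem [14], see also [10], states in finite dimensions that all families of pairwise intersecting balls have a common point exactly when $X$ is isometric to the maximum norm space. Helly's theorem gives $e_Q(X)=1$ for $Q\ge d+1$. □

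**Remark 2.** Unbounded delays play no role in the lower bounds for formats. For the periodic sequence in Lemma 2(i), we may take $k_0=m$ in Lemma 1(ii), and all delays are then at most $m$.

A writer which uses its history can pass the threshold. The next construction combines Lemma 3 with the tree of [4].

**Theorem 2.** *For every $\alpha<1$ there is a constant $C$ such that, for every norm on $\mathbb R^d$ and every $Q\ge2$, there is an $(\alpha,\varepsilon)$-protocol with at most $C^d\log(1/\varepsilon)$ words.*

**Proof.** Choose $\eta\in(0,1/2]$ such that $K=1+4\eta<1/\alpha$. For each level $l$ of Lemma 3, take a binary tree whose leaves are the colours. Each inner node stores one bit, which points to one of its children. To write $y$, direct the pointers along the path from the root to $\chi_l(y)$ and leave the others unchanged.

The reader follows the pointers and obtains colours $\gamma_0,\dots,\gamma_L$. It considers all admissible balls on which $\chi_l$ attains $\gamma_l$ for every $l$, and returns a common point of their $K$-dilations. Such a point exists by Lemma 3 and compactness. The ball $B(y,\alpha\varepsilon)$ shows that (4) holds.

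For a given sequence and tree, call a node *live* if it lies on infinitely many of the written paths. The root is live. From some time on, all written paths consist of live nodes. Every live inner node is rewritten after that time, and thereafter it always points to a live child. In a recurrent mixture the pointers therefore lead to a live leaf, so that $\gamma_l=\chi_l(y^k)$ for infinitely many $k$.

If $\limsup_k\|y^k-c\|\le r$, with $c\in\Omega$ and $r\ge\varepsilon$, these colours are attained on $B(c,\min\{r',2\})$ for every $r'>r$. Hence Lemma 1(i) applies. □

## 4. Application to Euclidean blocks

From now on the norm is Euclidean and $d\ge2$. We first compute the threshold. For balls of equal radii the next formula is the generalization of Jung's inequality due to Henk [11], see also [2]. We include a proof for arbitrary radii.

**Lemma 4.** *For $2\le Q\le d+1$, the critical constant of Theorem 1 is*

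$$\frac1{e_Q(X)}=\sqrt{\frac{(Q-1)(d+1)}{Qd}}.$$

**Proof.** Consider a regular simplex with $d+1$ vertices and edges of length $\sqrt2$. The smallest ball containing $n$ of its vertices has radius $\sqrt{(n-1)/n}$. Balls of radius $\sqrt{(Q-1)/Q}$ about the vertices therefore give the required lower bound for $e_Q(X)$.

For the upper bound, take $n\ge3$ balls $B(c_i,r_i)$, any $n-1$ of which meet. Let $K=\min_x\max_i\|x-c_i\|/r_i$. Assume that $K>1$ and, after a translation, that the minimum is attained at $0$. By optimality there are weights $\lambda_i\ge0$ with sum $1$, vanishing unless $\|c_i\|=Kr_i$, such that

$$\sum_{\lambda_i>0}\lambda_iu_i=0,\qquad u_i=c_i/\|c_i\|.$$

Choose $l$ with $\lambda_l\le1/n$, and a point $y$ common to the other balls. For $i\ne l$ with $\lambda_i>0$ we have $\|y-c_i\|\le\|c_i\|/K$. This implies $y\ne0$ and $\langle y,u_i\rangle\ge\|y\|\sqrt{1-K^{-2}}$. Consequently $(1-\lambda_l)\sqrt{1-K^{-2}}\le\lambda_l$, and so

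$$K^2\le\frac{(n-1)^2}{n(n-2)}.$$

Apply this successively for $n=Q+1,\dots,d+1$ to a family in which any $Q$ balls meet. The product of the bounds is $Qd/((Q-1)(d+1))$. After the corresponding dilation any $d+1$ balls meet, and Helly's theorem completes the proof. □

**Remark 3.** For $d=Q=2$ the threshold is $\sqrt3/2$, and the obstruction is easily described. Take three mutually tangent discs of radius $r$. The bitwise majority of the codewords of the three points of tangency is a mixture of any two of these codewords. It must decode within $r/\alpha$ of all three centres, which is impossible for $\alpha>\sqrt3/2$. Here each read needs to mix only two consecutive values.

We turn to the number of words. Let $\theta$ be uniformly distributed on the unit sphere, and put $p_d(t)=\Pr(|\theta_1|\ge t)$. The volume of a set $A$ is denoted by $|A|$. Part (ii) below uses the finite propagation speed method of Cheeger, Gromov and Taylor [5].

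**Lemma 5.** *Let $0<t<1$ and $\Delta>0$.*

(i) *We have $\frac1{2d}(1-t^2)^{(d-1)/2}\le p_d(t)\le(1-t^2)^{(d-1)/2}$.*

(ii) *If $A,A'\subset\mathbb R^d$ are compact and at distance at least $t\Delta$, then*

$$\int_A\Pr(x+\Delta\theta\in A')\,dx\le p_d(t)\sqrt{|A|\,|A'|}.$$

**Proof.** (i) Put $a=(d-1)/2$ and $v=1-t^2$. The variable $1-\theta_1^2$ has the beta distribution with parameters $a$ and $1/2$, so that

$$p_d(t)=v^a\,\frac{\int_0^1s^{a-1}(1-vs)^{-1/2}\,ds}{\int_0^1s^{a-1}(1-s)^{-1/2}\,ds}.$$

The numerator lies between $1/a$ and the denominator, and the denominator is at most $\pi$.

(ii) Let $T_s$ be the operator on $L^2(\mathbb R^d)$ with Fourier multiplier $\cos(s\|\xi\|)$. Its norm is at most $1$. The function $T_sf$ solves the wave equation with initial value $f$ and initial velocity $0$. It is therefore supported within distance $|s|$ of the support of $f$.

Averaging over spheres of radius $\Delta$ has the multiplier $\mathbb E\,e^{i\Delta\langle\theta,\xi\rangle}=\mathbb E\cos(\Delta\theta_1\|\xi\|)$. By Plancherel's theorem, the integral in (ii) equals

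$$\mathbb E\,\langle \mathbf 1_A,T_{\Delta\theta_1}\mathbf 1_{A'}\rangle.$$

The inner product vanishes when $|\theta_1|<t$, and it never exceeds $\sqrt{|A|\,|A'|}$. □

These estimates give the exact exponential rate for binary formats.

**Theorem 3.** *Let $Q=2$ and $\alpha<1/\sqrt2$. There are positive constants $C_1,C_2,d_0$, depending only on $\alpha$, such that for $d\ge d_0$ and $\varepsilon\le d^{-2}$ the least number $m$ of bits in an $(\alpha,\varepsilon)$-format for Euclidean blocks satisfies*

$$C_1d^{-2}\le\frac{m}{(1-2\alpha^2)^{-d/2}\log(1/\varepsilon)}\le C_2d^4.$$

**Proof.** *Lower bound.* Put $t=\sqrt2\,\alpha d/(d+1)$. Consider a radius $r$ with $\varepsilon<r\le\alpha t/(32d)$, and let $\Delta=2r/t\le\alpha/(16d)$. Set

$$V=B(0,\alpha/8),\qquad V'=B\big(0,(1+\tfrac1{2d})\alpha/8\big),$$

so that $|V'|\le2|V|$. Let $\rho_{j\sigma}(x)$ be the distance from $x$ to $\{y\in\Omega\mid E_j(y)=\sigma\}$, taken to be infinite if this set is empty. Define the compact sets

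$$A_{j\sigma}(r)=\{x\in V'\mid r\le\rho_{j\sigma}(x)\le\Delta\}.$$

A point of $A_{j0}(r)$ and a point of $A_{j1}(r)$ are at distance at least $2r=t\Delta$. Indeed, $E_j$ takes one of its two values at their midpoint, which is then at distance at least $r$ from one of them.

Take a regular simplex with $d+1$ vertices, edges of length $\Delta$, and one vertex in $V$. Its vertices lie in $V'$, and the balls of radius $r$ about them lie in $\Omega_0$. The smallest ball containing the vertices has radius $\Delta\sqrt{d/(2d+2)}>r/\alpha$. By Lemma 2(i), the $d+1$ balls have no common mixture. Some bit $j$ is therefore identically $0$ on one ball and identically $1$ on another. One vertex thus lies in $A_{j1}(r)$ and another in $A_{j0}(r)$.

We average over all rotations of the simplex about the distinguished vertex, and integrate this vertex over $V$. There are $d(d+1)$ ordered pairs of vertices, and the difference of each pair is distributed as $\Delta\theta$. Lemma 5(ii) yields

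$$|V|\le d(d+1)\,p_d(t)\sum_{j=1}^m\frac{|A_{j0}(r)|+|A_{j1}(r)|}{2}. \tag{6}$$

Use (6) for all radii $r_l=(t/4)^l\alpha t/(32d)$, $l=0,1,\dots$, which exceed $\varepsilon$, and let $n$ be their number. The intervals $[r_l,2r_l/t]$ are disjoint, and at each point of $V'$ one of $\rho_{j0},\rho_{j1}$ vanishes. For fixed $j$, all the sets $A_{j\sigma}(r_l)$ are therefore disjoint subsets of $V'$. Summing (6) gives

$$n\le d(d+1)\,p_d(t)\,m.$$

For large $d$ and $\varepsilon\le d^{-2}$ we have $r_0/\varepsilon\ge\varepsilon^{-1/4}$, so $n$ is at least a constant multiple of $\log(1/\varepsilon)$. Since $1-t^2=(1-2\alpha^2)(1+O(1/d))$, Lemma 5(i) gives $p_d(t)=O((1-2\alpha^2)^{d/2})$. The lower bound follows.

*Upper bound.* Now put $t=\sqrt2\,\alpha$, and let $d$ be so large that $t+1/d<1$. The unit sphere has a $(1/d)$-net with at most $(3d)^d$ points. Choose $\lceil(1+d\ln(3d))/p_d(t+1/d)\rceil$ independent uniform unit vectors. By the union bound, with positive probability every net point has an inner product of modulus at least $t+1/d$ with one of them. By Lemma 5(i), we obtain a set $U$ of $O(d^2\log d\,(1-2\alpha^2)^{-d/2})$ unit vectors such that

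$$\max_{u\in U}|\langle u,x\rangle|\ge t\|x\|\qquad\text{for all }x. \tag{7}$$

Put $\eta=1/(3d)$ and $M=6/\eta=18d$. For each $u\in U$, each $h=2^{-l}\in(\eta\alpha\varepsilon,1]$ and each $i=0,\dots,2M-1$, store the bit

$$\left\lfloor\frac{\langle u,y\rangle-ih}{Mh}\right\rfloor\bmod2. \tag{8}$$

There are $O(d\log(1/\varepsilon))$ bits for each $u$, so the total is within the asserted bound.

Let $B(c_1,r_1)$ and $B(c_2,r_2)$ be admissible, with $\|c_1-c_2\|>(1+\eta)(r_1+r_2)/t$. By (7), their projections on some $u\in U$ are separated by a gap of length $g$, where $\eta(r_1+r_2)<g<2$. One of the scales satisfies $h<g\le2h$, and some multiple $ih$ lies strictly inside the gap. All points of both projections are at distance less than $g+2g/\eta\le Mh$ from $ih$. The bit (8), with $i$ reduced modulo $2M$, is therefore constant on each ball and takes different values on the two.

Consequently, if two admissible balls have a common mixture, their dilations by $\kappa=(1+\eta)/t$ meet. By Lemma 4,

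$$\alpha\kappa\,e_2(X)=(1+\eta)\sqrt{d/(d+1)}<1,$$

and Lemma 2(ii) supplies the decoder. □

Finally, we show that $1/\sqrt2$ is also critical for general protocols. The construction in (i) uses the relaxation method of [13]. The counting in (ii) adapts Wei's argument [16], in which giving up one value makes one setting of one word unavailable.

**Theorem 4.** *Consider Euclidean blocks and any $Q\ge2$.*

(i) *If $\alpha<1/\sqrt2$, there is an $(\alpha,\varepsilon)$-protocol with at most $Cd\log(1/\varepsilon)\log(d/\varepsilon)$ words, where $C$ depends only on $\alpha$.*

(ii) *If $\alpha>1/\sqrt2$ and $0<t<2\alpha^2-1$, there is $\varepsilon_0>0$, depending only on $\alpha$ and $t$, such that every $(\alpha,\varepsilon)$-protocol with $\varepsilon<\varepsilon_0$ satisfies*

$$m(Q-1)+1\ge(1-t^2)^{-(d-1)/2}\log_3(\varepsilon_0/\varepsilon).$$

**Proof.** (i) Choose $\eta\in(0,1]$ so small that, with $\mu=(1+\eta)^2$,

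$$K:=\sqrt{1+\big(\mu+\sqrt{\mu^2-1}\big)^2}<1/\alpha.$$

Put $r_l=2(1+\eta)^{-l}$, let $L$ be the least index with $r_L\le\varepsilon/10$, and let $\delta=\eta^2r_L^2/8$. The string stores, in separate groups of bits, points $a_0,\dots,a_L$ of $\Omega\cap(\delta/\sqrt d)\mathbb Z^d$. Initially these points are $0$, and unused patterns are interpreted as $0$. The number of bits is as asserted.

To write $y$, leave $a_l$ unchanged if $\|a_l-y\|\le(1+\eta)r_l$. Otherwise project $a_l$ onto $B(y,r_l)$ and round each coordinate towards zero to the grid. Both operations stay in $\Omega$, and the rounding error is at most $\delta\le\eta r_l$. After the write, every ball $B_l=B(a_l,(1+\eta)r_l)$ contains $y$.

The reader finds the largest $l$ such that $B_0\cap\dots\cap B_l$ is nonempty, and returns a point of this intersection. Since $B_L$ has diameter at most $0.4\varepsilon$, condition (4) holds.

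To verify the hypothesis of Lemma 1(i), let $Y$ be the set of limit points of the written sequence, and suppose that $Y\subset B(c,r)$ with $r\ge\varepsilon$. Let $o$ and $\rho\ge0$ be the centre and radius of the smallest ball containing $Y$. The point $o$ is a convex combination of points of $Y$ at distance $\rho$ from it. Hence $o\in\Omega$, and averaging gives

$$\max_{y\in Y}\|y-a\|^2\ge\rho^2+\|a-o\|^2\qquad\text{for all }a. \tag{9}$$

If $r_l>\rho$, then $o\in B(y^k,r_l)$ for all large $k$. From then on, each projection decreases $\|a_l-o\|^2$ by at least $\eta^2r_l^2$. Rounding increases it by at most $4\delta\le\eta^2r_l^2/2$. Thus $a_l$ changes only finitely often. Every recurrent mixture contains its final value, and the final ball $B_l$ contains $Y$.

Let $l\le L$ be the largest index with $r_l>\rho$. It exists because $\rho\le1<r_0$. By the preceding paragraph, every recurrent mixture decodes to a point $z$ of the final ball $B_l$. If $l=L$, then $\|z-c\|\le r+0.4\varepsilon\le Kr$. Otherwise $B_l$ has radius at most $\mu\rho$. Applying (9) to $a_l$ and to $c$, and then the Cauchy–Schwarz inequality, we get

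$$\|z-c\|\le\mu\rho+\rho\sqrt{\mu^2-1}+\sqrt{r^2-\rho^2}\le Kr.$$

This proves (i).

(ii) Take a maximal set $U$ of unit vectors such that $|\langle u,u'\rangle|\le t$ for distinct members. By maximality, the sets $\{\theta\mid|\langle u,\theta\rangle|\ge t\}$, $u\in U$, cover the sphere. By Lemma 5(i), $U$ has at least $(1-t^2)^{-(d-1)/2}$ elements. Put

$$\kappa=\min\big\{2/3,\ \sqrt{2-2t},\ 2-\sqrt{2+2t}/\alpha\big\}>0,\qquad\varepsilon_0=\kappa\alpha/4.$$

List the points $3^{-l}(\alpha/4)u$, where $u\in U$, $l\ge0$ and $3^{-l}\varepsilon_0>\varepsilon$, in order of nonincreasing norm as $v_1,\dots,v_N$. They lie in $\Omega_0$, and it suffices to prove that $m(Q-1)\ge N-1$.

Let $c_i=-v_i$ and $R_i=\sqrt{2+2t}\,\|v_i\|$. A later point of the list either has the same norm as $v_i$ and a different direction in $U$, or has norm at most $\|v_i\|/3$. Since $\kappa\|v_i\|>\varepsilon$, it follows that

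$$\varepsilon<\|v_n-c_i\|\le R_i\quad\text{for }n>i,\qquad\|v_i-c_i\|-\varepsilon>R_i/\alpha. \tag{10}$$

A *history* is a fixed unit vector $y^0$ followed by finitely many points of the list. For a history $H$, let $S_i(H)$ be the set of all pairs $(j,W_j(H'))$, where $H'$ arises from $H$ by appending one or more points of $\{v_i,\dots,v_N\}$. If $H'$ extends $H$ by zero or more such points, then $S_{i+1}(H')\subset S_i(H)$. We claim that, for $i<N$, the inclusion is strict for some such $H'$.

Suppose not, and let $w=W(H,v_i)$. All pairs $(j,w_j)$ lie in $S_i(H)$, and hence in $S_{i+1}(H')$ for every such $H'$. We can therefore extend $H$ indefinitely, using only $v_{i+1},\dots,v_N$, so as to produce the pairs $(1,w_1),\dots,(m,w_m)$ in turn, again and again. The string $w$ is a recurrent mixture of the resulting sequence.

Lemma 1(ii) and the first part of (10) give $\|D(w)-c_i\|\le R_i/\alpha$. However, $\|D(w)-v_i\|\le\varepsilon$ by (4). This contradicts the second part of (10) and proves the claim.

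Applying the claim for $i=1,\dots,N-1$, we obtain a strictly decreasing chain of $N$ sets. The first has at most $mQ$ elements and the last has at least $m$. Thus $mQ\ge m+N-1$. □

**Remark 4.** By Theorems 2 and 4(ii), the optimal cost for fixed $Q$ and fixed $\alpha\in(1/\sqrt2,1)$ is $e^{\Theta(d)}\log(1/\varepsilon)$ when $d$ is large and $\varepsilon$ is small. The delays used in this lower bound satisfy (3) but need not be bounded. We leave open the exact exponent in this range, as well as the boundary cases $\alpha=1/e_Q(X)$ in Theorem 1 and $\alpha=1/\sqrt2$ in Theorem 4.
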